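\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corr}[thm]{Corollary}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The stationary distribution of Jackson networks with rare breakdowns: a sharp threshold and uniform asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable open Jackson networks of single exponential servers, of any size and routing, in which servers break down independently, repair times are exponential, and customers keep joining the queue of a broken server. The total breakdown intensity $\alpha$ tends to zero and the other parameters are fixed. We show that the stationary decay rates converge to those of the product form in all directions if and only if every repair intensity is at least an explicit threshold. If one of them is below its threshold, the product form fails already at queue lengths of logarithmic order. If all are strictly above, we compute the correction to the product form, which appears at queue lengths of order $1/\alpha$. In that case we also give modified product formulas, on cones avoiding finitely many hyperplanes, whose relative error tends to zero uniformly in the queue lengths. As applications, we prove a network version of two patterns of large deviations observed by Lorek, and we find the limits of the constants in his two-server model with feedback, except at the threshold itself.
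\end{abstract}

\section{Introduction}

In this paper we ask how long the queues of a Jackson network can be before rare server breakdowns make the product formula wrong, and what replaces the formula after that. The probability of a fixed state depends continuously on the breakdown intensities. Overflow probabilities, however, concern states far from the origin, and there one needs a small \emph{relative} error.

Our model is an open network of exponential single servers with Poisson arrivals and Markov routing. Any of the servers may be unreliable. Such a server $j$ breaks down with intensity $\alpha_j$ and is repaired with intensity $\beta_j$. While it is down, it serves nobody and its queue keeps receiving customers. If customers are instead rerouted around broken servers, there is a product form (Sauer and Daduna \cite{SD}). Without rerouting it is lost even for one server (White and Christie \cite{WC}).

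The question comes from Lorek \cite{L}. For one server with arrival intensity $\lambda$ and service intensity $\mu$, he found that the decay rate tends to $\lambda/\mu$ as $\alpha\to0$ if $\beta>\mu-\lambda$, but to $\lambda/(\lambda+\beta)$ if $\beta<\mu-\lambda$. His simulations suggested that long queues build up while the server is working in the first case and while it is broken in the second. For two servers with feedback he found a similar dichotomy for the decay rate, and left open the limits of the constants.

We obtain the following results as $\alpha=\sum_j\alpha_j\to0$. The first three hold for any number of nodes and any routing.
\begin{itemize}
\item Each node $j$ has a threshold $\delta_j^*$, the speed at which a single long queue at $j$ drains in the time-reversed reliable network. The decay rates of the product form survive in all directions if and only if $\beta_j\ge\delta_j^*$ at every unreliable node (Theorem \ref{thm:threshold}). The two patterns occur on the two sides of this threshold (Corollary \ref{cor:patterns}).
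\item If all these inequalities are strict, the correction to the product form is given to first order by an explicit integral along the reversed fluid path, in every direction (Theorem \ref{thm:first}).
\item Under the same condition, the orthant splits into finitely many conical chambers and walls between them. On closed cones inside a chamber, the stationary distribution is a product of geometric terms with modified ratios, up to a factor that tends to one \emph{uniformly over the whole infinite cone} (Theorem \ref{thm:cones}).
\item For Lorek's two-server model we compute the limits of the constants on both sides of the threshold (Proposition \ref{prop:model2}). They show that the uniform formula can fail on a wall.
\end{itemize}
Below the threshold, for general networks, we prove that the product form fails but we do not find the asymptotic that replaces it.

Earlier perturbation results for Jackson networks concern analyticity in the parameters (Fayolle, Malyshev, Menshikov and Sidorenko \cite{FMMS}) or bounds in norm (Lekadir and A\"{\i}ssani \cite{LA}), and do not give relative errors far in the tail. For generalized Jackson networks with fixed parameters, Miyazawa \cite{M15,M17} found decay rates for two nodes and bounds for more. Puhalskii \cite{P} studies their quasipotential for two and three nodes through a conservation law for momenta, and proposes a procedure for more nodes. The equations (\ref{eq:ratios}) for our ratios are the analogue of his. His results are logarithmic but need no small parameter. The use of reversed fluid paths for rare events goes back to \cite{AHT,SW}. For diffusions it is known that the first-order change of a quasipotential is an integral along the unperturbed optimal path; see Bouchet, Gaw\k{e}dzki and Nardini \cite{BGN} and the references there. Free and twisted processes are used here in the spirit of Adan, Foley and McDonald \cite{AFM}.

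Section 2 contains the model and the results, and Section 3 the proofs.

\section{Unreliable networks and results}

\subsection{Description of the network}

The nodes are $J=\{1,\dots,d\}$, and $0$ stands for the outside. Node $i$ has external arrival intensity $\lambda_i\ge0$ and service intensity $\mu_i$. The routing matrix $P=(p_{il})_{i,l\in J}$ has spectral radius less than one, and $p_{i0}=1-\sum_{l\in J}p_{il}$. We take $p_{ii}=0$, which can be arranged by rescaling $\mu_i$. Let $\nu=\lambda+\nu P$. We assume that $\rho_i=\nu_i/\mu_i\in(0,1)$ for all $i$, so that the reliable network has the stationary distribution
$$\pi_0(x)=\prod_{i\in J}(1-\rho_i)\rho_i^{x_i},\qquad x\in\mathbb N^d,\quad \mathbb N=\{0,1,\dots\}.$$

The servers in a nonempty set $U\subset J$ are unreliable. Server $j\in U$ goes down with intensity $\alpha_j>0$ and comes up with intensity $\beta_j>0$, independently of the queues and of the other servers. The state is $(x,D)$, where $D\subset U$ is the set of servers that are down. For small $\alpha=\sum_{j\in U}\alpha_j$ there is a stationary distribution $\pi(x,D)$ (Lemma \ref{lem:return}), and we put $\pi(x)=\sum_D\pi(x,D)$.

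Only the $\alpha_j$ vary. Positive constants $c,C$ may change from line to line but do not depend on the $\alpha_j$ or on the state. We write $o(g(x))$ for a quantity bounded in absolute value by $\varepsilon g(x)$, where $\varepsilon$ does not depend on $x$ and tends to $0$ with $\alpha$. Norms and distances are those of $\ell^1$, $e_i$ is a unit vector, and $z^x=\prod_iz_i^{x_i}$.

The \emph{reversed network} is the reliable Jackson network with service intensities $\mu_i$ and
$$\tilde\lambda_i=\nu_ip_{i0},\qquad \tilde p_{il}=\nu_lp_{li}/\nu_i,\qquad \tilde p_{i0}=\lambda_i/\nu_i .$$
Call a node \emph{saturated} if it never runs out of customers. When the nodes of $S\subset J$ are saturated, the throughputs $\phi^S$ of the reversed network solve (cf.\ \cite{GM})
\begin{equation}\label{eq:flows}
\phi^S_i=\mu_i\quad(i\in S),\qquad \phi^S_i=\min\{\mu_i,\ \tilde\lambda_i+(\phi^S\tilde P)_i\}\quad(i\notin S).
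\end{equation}
The draining speeds and the thresholds are
$$\delta^S=\phi^S-\tilde\lambda-\phi^S\tilde P,\qquad \delta_j^*=\delta_j^{\{j\}} .$$
We call $S$ \emph{closed} if $\phi^S_i<\mu_i$ for all $i\notin S$. Then $\delta_i^S=0$ for $i\notin S$. The empty set is closed.

For $x\in\mathbb R_+^d$ with support $B$, the set $S=\{i:\phi^B_i=\mu_i\}$ is closed and $\phi^S=\phi^B$. The \emph{reversed fluid path} $\bar X$ from $x$ moves with velocity $-\delta^S$ until a positive coordinate reaches zero, and then the same rule is applied again. Let $S(t)$ be the closed set in use at time $t$. These sets decrease to $\emptyset$ (Lemma \ref{lem:fluid}), so we can define times $t_i(x)\ge0$ by
$$S(t)=\{i:\ t_i(x)>t\}.$$

\subsection{Results for general networks}

\begin{thm}\label{thm:threshold}
\textup{(a)} If $\beta_j\ge\delta_j^*$ for all $j\in U$, then
$$\lim_{\alpha\to0}\ \sup_{x\in\mathbb N^d}\ \frac{1}{1+|x|}\left|\log\frac{\pi(x)}{\pi_0(x)}\right|=0 .$$
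\textup{(b)} If $\beta_j<\delta_j^*$ for some $j\in U$, then there is $c>0$ such that, for small $\alpha$ and all $k\in\mathbb N$,
$$\pi(ke_j,\emptyset)\ge c\,\alpha_j\,e^{ck}\,\pi_0(ke_j).$$
In particular, the conclusion of \textup{(a)} fails.
\end{thm}

In case (b) the product form is wrong by an unbounded factor once $k\ge C\log(1/\alpha_j)$. For $|x|\le c\log(1/\alpha)$ its relative error tends to zero whatever the $\beta_j$ are, by (\ref{eq:tv}) below.

\medskip\noindent
{\bf Remark: Values of the threshold.} We always have $0<\delta_j^*\le\mu_j-\nu_j$, with equality on the right if $j$ lies on no cycle of the routing graph. With feedback, the other service intensities can matter. Suppose customers enter at node 2, pass to node 1, and then leave with probability $p$ or return to node 2. Then (\ref{eq:flows}) gives $\delta_1^*=\mu_1-\lambda_2-(1-p)\min\{\mu_1,\mu_2\}$.

\medskip
We say that \emph{repairs are fast} if
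\begin{equation}\label{eq:fast}
\beta_j>\delta_j^*\qquad\text{for all } j\in U.
\end{equation}
In the stationary network, consider the period since the last visit to $(0,\emptyset)$. Let $\Theta$ be the total time in this period during which some server was down.

\begin{corr}\label{cor:patterns}
Let $\alpha$ be small.
\begin{itemize}
\item[\textup{(a)}] Under \textup{(\ref{eq:fast})}, the mean of $\Theta$ given the present state $(x,\emptyset)$ is at most $C(1+\alpha|x|)$.
\item[\textup{(b)}] If $\beta_j<\delta_j^*$ for some $j\in U$, the probability that $\Theta\le ck$ given the present state $(ke_j,\emptyset)$ is at most $C\alpha_j^{-1}e^{-ck}$.
\end{itemize}
\end{corr}

Under (\ref{eq:fast}) define, along the reversed fluid path from $x$,
$$W_j(x)=\int_0^\infty\frac{\delta_j^{S(t)}}{\beta_j-\delta_j^{S(t)}}\,dt,\qquad j\in U.$$
This is a sum of at most $d$ terms, one for each segment of the path.

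\begin{thm}\label{thm:first}
Assume \textup{(\ref{eq:fast})}. Uniformly in $x\in\mathbb N^d$,
$$\pi(x)=\pi_0(x)\exp\Big(\sum_{j\in U}\alpha_jW_j(x)+o(1+\alpha|x|)\Big).$$
The same holds for $\pi(x,\emptyset)$.
\end{thm}

\noindent
{\bf Remark: Comparison with effective service rates.} The theorem gives the exact asymptotic for $|x|=O(1/\alpha)$, and it validates the product form for $|x|=o(1/\alpha)$. This range is sharp, because $W_j(x)\ge x_j/\beta_j$ and $W_j(e_j)=1/(\beta_j-\delta_j^*)$. The reliable network with effective intensities $\mu_j\beta_j/(\alpha_j+\beta_j)$ would have $x_j/\beta_j$ in place of $W_j(x)$. So that approximation fails on the same scale $1/\alpha$.

\medskip
We now remove the restriction on $|x|$. Call a sequence $j_1,\dots,j_m$ of distinct nodes \emph{admissible} if each $S_r=\{j_1,\dots,j_r\}$ is closed, and put $S_0=\emptyset$. Its \emph{chamber} is
$$\mathcal C=\{x\in\mathbb R_+^d:\ t_{j_1}(x)>\dots>t_{j_m}(x)>0,\quad x_i=0\text{ for }i\notin S_m\}.$$
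A point $x\ne0$ lies in some chamber exactly when the positive numbers among the $t_i(x)$ are distinct. The chambers with $m=d$ cover the orthant outside finitely many hyperplanes. Indeed, any other point $x=\int_0^\infty\delta^{S(t)}dt$ is a combination of fewer than $d$ of the vectors $\delta^S$.

Put $\psi_i(u)=u$ for $i\notin U$, and
$$\psi_i(u)=\tfrac12\Big(u-\alpha_i-\beta_i+\sqrt{(u-\alpha_i+\beta_i)^2+4\alpha_i\beta_i}\Big),\qquad i\in U.$$
Given positive numbers $(z_i)_{i\in S}$, define $\hat z$ by $\hat z_0=1$, $\hat z_i=z_i$ for $i\in S$, and $\hat z_i=\sum_{l=0}^dp_{il}\hat z_l$ for $i\in J\setminus S$. Let
$$u_i=\mu_i\Big(\frac1{z_i}\sum_{l=0}^dp_{il}\hat z_l-1\Big),\qquad H_S(z)=\sum_{i\in J}\lambda_i(\hat z_i-1)+\sum_{i\in S}\psi_i(u_i).$$

\begin{thm}\label{thm:cones}
Assume \textup{(\ref{eq:fast})} and let $j_1,\dots,j_m$ be admissible. For small $\alpha$, the triangular system
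\begin{equation}\label{eq:ratios}
H_{S_r}(z_{j_1},\dots,z_{j_r})=0,\qquad r=1,\dots,m,
\end{equation}
has a unique solution near $(1/\rho_i)_{i\in S_m}$. Put $\gamma_i=1/z_i$ for $i\in S_m$ and $\gamma_i=\rho_i$ otherwise. Let $\Gamma$ be a closed cone with $\Gamma\setminus\{0\}\subset\mathcal C$. Then, uniformly in $x\in\mathbb N^d$,
$$\pi(x)=\exp\big(o(1+\dist(x,\Gamma))\big)\prod_{i\in J}(1-\rho_i)\gamma_i^{x_i},$$
and the same holds for $\pi(x,\emptyset)$. In particular,
$$\lim_{\alpha\to0}\ \sup_{x\in\Gamma\cap\mathbb N^d}\ \left|\frac{\pi(x)}{\prod_i(1-\rho_i)\gamma_i^{x_i}}-1\right|=0 .$$
\end{thm}

\noindent
{\bf Remark: Fixed $\alpha$, and single queues.} For every sufficiently small fixed $\alpha$, the theorem gives the exact decay rates on $\Gamma$ and shows that there is no polynomial factor. Suppose $e_i$ lies in a chamber, as it does when $\rho_i>\rho_l$ for all $l\ne i$. Taking $\Gamma=\mathbb R_+e_i$ and summing over the other coordinates, we get
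$$\sum_{x:\,x_i=k}\pi(x)=(1+o(1))(1-\rho_i)\gamma_i^k\qquad\text{uniformly in }k\in\mathbb N.$$

\subsection{Results for the two-server model}

Model 2 of \cite{L} is the two-node network in the remark on the threshold, with $\lambda_2=\lambda$, $\mu_1=\mu_2=\mu$, $p\in(0,1]$ and $U=\{1\}$. We write its states as $(k,y,D)$, where $k$ and $y$ are the queues at nodes 1 and 2, and $D\in\{Up,Down\}$. Both loads equal $\rho=\lambda/(\mu p)<1$, and the threshold is $\delta=\mu p-\lambda$. The decay rate in $k$ given in \cite{L} is $\gamma_p=1/z$, where $z$ is the smaller root of
\begin{equation}\label{eq:z}
(\mu p-\lambda z)(\lambda+\beta-\lambda z)=\alpha\lambda z .
\end{equation}
Here $t_1(e_1)=t_2(e_1)$, so the axis of the unreliable node lies in no chamber.

\begin{prop}\label{prop:model2}
Let $\beta\ne\delta$. For small $\alpha$ the limits $C(D,y)=\lim_{k\to\infty}\pi(k,y,D)\gamma_p^{-k}$ exist. Fix $y$ and let $\alpha\to0$.
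\begin{itemize}
\item[\textup{(a)}] If $\beta>\delta$, then $C(Down,y)\to0$ and
$$C(Up,y)\to(1-\rho)^2\rho^y\Big(1+\frac{(1-p)\delta}{\beta-\delta}\Big).$$
\item[\textup{(b)}] If $\beta<\delta$, then $C(Up,y)\to0$ and
$$C(Down,y)\sim\frac{\alpha}{\lambda+\beta}\Big(\frac{\delta}{\delta-\beta}\Big)^2\Big(1-\frac{\lambda+\beta}{\mu}\Big)\Big(\frac\lambda\mu\Big)^y .$$
\end{itemize}
\end{prop}

\noindent
{\bf Remark: Order of the limits.} For fixed $k$ we have $\pi(k,y,Up)\gamma_p^{-k}\to(1-\rho)^2\rho^y$ as $\alpha\to0$. Thus for $p<1$ the two limits do not commute even when repairs are fast, and Theorem \ref{thm:cones} does not extend to all directions. For $p=1$, part (a) corrects a remark in \cite{L} according to which $C(Up,y)\to0$. The factor called $B$ there does vanish, but the factor $\eta^{(2)}$ diverges.

\section{Proofs}

Under $\PP$, the process $X$ is the reversed \emph{reliable} network, and $D$ is an independent copy of the breakdown process, which does not act on $X$. We write $Z=(X,D)$ and $\mathbf 0=(0,\emptyset)$. A subscript $x$ means the initial state $(x,\emptyset)$.

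We construct $X$ from independent Poisson clocks, of rate $\tilde\lambda_i$ for arrivals and $\mu_i\tilde p_{il}$ for moves from $i$ to $l$. A ring has no effect if it asks for a customer from an empty node. This construction is monotone: every move made by a system with fewer customers is also made by one with more. If $N_t$ is the number of rings up to time $t$, then $|X_t-X_0|\le2N_t$. Finally, $\Theta_t=\int_0^t\one(D_u\ne\emptyset)\,du$.

\subsection{Fluid approximation and stability}

We use the Lipschitz property of the reflection map (\cite{HR}, \cite[Chapter 7]{CY}). Let $P$ be substochastic with spectral radius less than one, and let $\chi$ be a c\`adl\`ag path with $\chi(0)\ge0$. There is a unique nondecreasing $L$ with $L(0)=0$ such that $X=\chi+L(I-P)\ge0$ and $L_i$ increases only when $X_i=0$. Both $X$ and $L$ are Lipschitz functions of $\chi$ in the supremum norm on $[0,t]$, with a constant independent of $t$.

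Put $L_i(t)=\mu_i\int_0^t\one(X_i(u)=0)\,du$ and $\bar L_i(t)=\int_0^t(\mu_i-\phi_i^{S(u)})\,du$.

\begin{lem}\label{lem:fluid}
\textup{(a)} The solution $\phi^S$ of \textup{(\ref{eq:flows})} is unique and increases with $S$. We have $0<\delta_j^*\le\mu_j-\nu_j$ and $\delta_j^S\le\delta_j^*$ for all $S$ and $j$. If $j\in S$ and $S\setminus\{j\}$ is closed, then $\delta_j^S>0$.

\textup{(b)} The sets $S(t)$ decrease, and $\bar X$ reaches $0$ after at most $d$ segments. The functions $t_i$ are homogeneous and Lipschitz, and $t_i(\bar X(t))=(t_i(x)-t)^+$.

\textup{(c)} For each $\eta>0$ there are $c,C$ such that, for all $x$ and $t$,
\begin{equation}\label{eq:lln}
\PP_x\Big(\sup_{u\le t}\big(|X(u)-\bar X(u)|+|L(u)-\bar L(u)|\big)>\eta t\Big)\le Ce^{-ct}.
\end{equation}
\end{lem}

\begin{proof}
(a) The right side of (\ref{eq:flows}) is monotone in $\phi$ and in $S$. Its iterates converge to a unique fixed point because $\tilde P$ has spectral radius less than one. Hence $\phi^S$ increases with $S$, starting from $\phi^\emptyset=\nu$. This gives $\delta_j^S\le\delta_j^*\le\mu_j-\nu_j$ for $j\in S$, while $\delta_j^S\le0$ for $j\notin S$. Since $\delta^S(I-\tilde P)^{-1}=\phi^S-\nu$, the vector $\delta^S$ has a positive entry when $S\ne\emptyset$. In particular $\delta_j^*>0$. If $j\in S$ and $\delta_j^S\le0$, then $\phi^S$ also solves the equations for $S\setminus\{j\}$, so that set is not closed.

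(b) Along a segment, the support lies between the initial support and $S$, so it determines the same closed set $S$. The segment ends when some $j$ with $\delta_j^S>0$ empties. By monotonicity the next closed set is contained in $S\setminus\{j\}$. This proves everything except the Lipschitz property. The pair $(\bar X,\bar L)$ is the reflection of $\chi(t)=x+t(\tilde\lambda-\mu(I-\tilde P))$, so $\bar L$ is Lipschitz in $x$, uniformly in time. Now $\bar L_i$ vanishes up to time $t_i(x)$ and afterwards has slope at least $c$. Hence $t_i$ is Lipschitz.

(c) The pair $(X,L)$ is the reflection of $\chi$ plus a martingale with bounded jumps and bounded jump rates. Apply the exponential martingale inequality.
\end{proof}

It follows that the emptying time $\Lambda(x)=\max_it_i(x)$ is Lipschitz and comparable to $|x|$. Under (\ref{eq:fast}), the $W_j$ are Lipschitz too.

\begin{lem}\label{lem:return}
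Take any stable Jackson network together with the process $D$, which either stops the servers or has no effect. Let $\sigma$ be the first integer time $n\ge1$ at which the network is empty and $D=\emptyset$. For small $\alpha\ge0$, the mean of $e^{c\sigma}$ from any state $(x,D)$ is at most $e^{C(1+|x|)}$.
\end{lem}

\begin{proof}
Let $\Lambda$ be the fluid emptying time of the reliable network in question. Up to time $T$, stopping the servers changes the path to be reflected by at most $C\Theta_T$, and $\Theta_T$ has mean at most $C(1+\alpha T)$. So for a large integer $T$ and small $\alpha$, the mean of $\Lambda$ at time $T$ is at most $(\Lambda(x)-T)^++T/2$. The change in $\Lambda$ is bounded by a multiple of a Poisson variable. Therefore, for a small $\kappa>0$, the mean of $e^{\kappa\Lambda}$ contracts by the factor $e^{-\kappa T/4}$ over time $T$, outside the finite set $\{\Lambda\le T\}$. From that set, the process is in $\mathbf 0$ at time $T$ with probability at least $c$. The usual geometric drift argument gives the claim.
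\end{proof}

Apply this first to the unreliable network. It is positive recurrent, and $\pi$ is the normalized occupation measure of the cycle $[0,\sigma)$ from $\mathbf 0$. Consequently,
\begin{equation}\label{eq:gap}
\text{the stationary process avoids $\mathbf 0$ during $[0,t]$ with probability at most $Ce^{-ct}$.}
\end{equation}
The cycle coincides with that of the reliable network unless it contains a breakdown, which has probability $O(\alpha)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tv}
\sum_{x,D}|\pi(x,D)-\pi_0(x)\one(D=\emptyset)|\le C\sqrt\alpha .
\end{equation}

Next, for a closed set $S$, let $|x|_S=\sum_{i\notin S}x_i$ and
$$\sigma_S=\min\{n\in\mathbb N:\ n\ge1,\ |X_n|_S=0,\ D_n=\emptyset\}.$$
When $S$ is saturated, the other nodes of the reversed network form a stable Jackson network. We denote by $\pi_S$ its stationary law, the product of geometric laws with ratios $\phi_i^S/\mu_i$, and put $x_i=\infty$ on $S$. Monotonicity, Lemma \ref{lem:return} and Jensen's inequality give
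\begin{equation}\label{eq:sigma}
\PP_{x,D}(\sigma_S>t)\le e^{\kappa(C(1+|x|_S)-t)},\qquad 0\le\kappa\le c.
\end{equation}

\subsection{Time reversal}

Let $\varpi$ be the stationary law of $D$, which is reversible. Put
$$f(x,D)=\frac{\pi(x,D)}{\pi_0(x)\varpi(D)},\qquad f(x)=f(x,\emptyset).$$
Then $\varpi(\emptyset)=1-O(\alpha)$, and $f(x)\to1$ for fixed $x$ by (\ref{eq:tv}). Define the weight
$$w_t=\exp\Big(\int_0^t\sum_{j\in D_u}\mu_j\one(X_j(u)>0)\,du\Big)\,\one(\text{no customer enters a down node in }[0,t]).$$
Let $\PP^*$ be the law of the time reversal of the stationary \emph{unreliable} network.

\begin{lem}\label{lem:reversal}
For every state $s$, stopping time $\tau$, and event $\mathcal E\in\mathcal F_\tau$ contained in $\{\tau<\infty\}$,
$$f(s)\,\PP^*_s(\mathcal E)=\EE_s[w_\tau f(Z_\tau);\,\mathcal E].$$
\end{lem}

\begin{proof}
Let $Q$ be the generator of the unreliable network. For $s=(x,D)$ and $s'=(x',D')$ put
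\begin{equation}\label{eq:adjoint}
A(s,s')=\rho^{x'-x}\,\frac{\varpi(D')}{\varpi(D)}\,Q(s',s).
\end{equation}
A service at $j$ becomes an entry into $j$ when time is reversed. So for $s\ne s'$, the number $A(s,s')$ is the jump rate under $\PP$, except that it is zero for entries into a down node. Since $\sum_i\tilde\lambda_i=\sum_i\lambda_i$, the total jump rate under $\PP$ exceeds $-A(s,s)$ by $\sum_{j\in D}\mu_j\one(x_j>0)$. Thus $A$ generates the semigroup $\EE_s[w_t;Z_t=s']$. The generator of $\PP^*$ is $A(s,s')f(s')/f(s)$. Comparing path densities, we see that $\PP_s^*$ has density $w_tf(Z_t)/f(s)$ with respect to $\PP_s$ on $\mathcal F_t$. The claim follows by optional stopping.
\end{proof}

Since $\PP^*$ is recurrent, all stopping times used below are finite $\PP^*$-almost surely, and then $f(s)=\EE_s[w_\tau f(Z_\tau)]$.

\subsection{The weight of a breakdown}

We use the output theorem \cite[Chapter 2]{K}: in a stationary open Jackson network, the streams leaving the network from the different nodes are independent Poisson processes. Hence, if a closed set $S$ is saturated and $X_0$ has law $\pi_S$, the entries into the nodes $j\in S$ form independent Poisson processes with rates $\mu_j-\delta_j^S$.

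For any $B\subset J$, start the reversed network with $B$ saturated and the other nodes empty. Let $q_B(t)$ be the probability that no customer enters a node of $B$ during $[0,t]$, and put $r_B=\sum_{j\in B}(\mu_j-\delta_j^B)$.

\begin{lem}\label{lem:entry}
For every $\eta\in(0,1)$ we have $e^{-r_Bt}\le q_B(t)\le C_\eta e^{-(1-\eta)r_Bt}$.
\end{lem}

\begin{proof}
For the lower bound, compare with the initial law $\pi_S$, where $S=\{i:\phi_i^B=\mu_i\}$.

For the upper bound we delete customers. Keep each customer coming from outside or from $B$ with probability $1-\eta$. In addition, keep each customer arriving at $i\notin B$ with probability $\phi_i^B/(\tilde\lambda_i+(\phi^B\tilde P)_i)$. The nodes outside $B$ now form a stable Jackson network with throughputs $(1-\eta)\phi_i^B$. In its stationary regime, the entries into $B$ are Poisson with rate $(1-\eta)r_B$. Conditioning on an empty initial state costs a constant factor, and deleting customers can only increase the probability of no entry.
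\end{proof}

The threshold enters through the next lemma. The weight grows at rate $\mu_j$ while $j$ is down and nonempty, but avoiding entries into $j$ costs $\mu_j-\delta_j^*$ per unit time, and avoiding the repair costs $\beta_j$.

\begin{lem}\label{lem:moment}
Suppose $\kappa_0=\min_{j\in U}(\beta_j-\delta_j^*)\ge0$, and fix a real number $\kappa<\kappa_0$. For small $\alpha$, all states $s$ and all $t$,
$$\EE_s\sup_{u\le t}w_ue^{\kappa\Theta_u}\le Ce^{C\alpha t}.$$
\end{lem}

\begin{proof}
Put $v_t=w_te^{\kappa\Theta_t}$, and let $\xi$ be the first time at which $D=\emptyset$. We first show that
\begin{equation}\label{eq:excursion}
\EE_s\sup_{u\le\xi}v_u\le C .
\end{equation}
Divide $[0,\xi]$ into stages. A stage ends when $D$ changes, when a down node empties, or when a customer enters a down node. In the last case $v$ becomes zero and we stop.

Consider a stage with down set $D\ne\emptyset$, and let $B$ be the set of nonempty down nodes. During the stage $\log v$ has slope $\kappa+\sum_B\mu_j$. By monotonicity, the stage lasts longer than $t$ with probability at most $q_B(t)\exp(-t\sum_D\beta_j)$. By Lemma \ref{lem:fluid}(a),
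$$\kappa+\sum_{j\in B}\mu_j-r_B-\sum_{j\in D}\beta_j\le\kappa+\sum_{j\in D}(\delta_j^*-\beta_j)\le\kappa-\kappa_0<0 .$$
Let $V\ge1$ be the largest factor by which $v$ grows during the stage. Lemma \ref{lem:entry}, with $\eta$ small, gives $\EE V\le C$ from every initial state. Breakdowns occur at rate at most $\alpha$, so also $\EE[V;\text{ the stage ends with a breakdown}]\le C\alpha$.

If there are $n$ breakdowns, there are at most $d+n$ repairs and $d+n$ emptyings, hence at most $3n+2d+1$ stages. We sum over the number $M$ of stages and over the positions of the breakdowns. By the strong Markov property, the left side of (\ref{eq:excursion}) is at most
$$\sum_{n\ge0}\ \sum_{M\le3n+2d+1}(2C)^M\alpha^n,$$
which is bounded for small $\alpha$.

While $D=\emptyset$, the process $v$ is constant. The lengths of these periods are independent exponential variables of rate $\alpha$. Placed end to end, they define a Poisson process $\Pi$, and at most $1+\Pi_t$ excursions of $D$ from $\emptyset$ begin by time $t$. Conditioning on the lengths and applying (\ref{eq:excursion}) to each excursion gives the bound $\EE\,C^{1+\Pi_t}\le Ce^{C\alpha t}$.
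\end{proof}

For the rest of this subsection assume (\ref{eq:fast}), so that $\kappa_0>0$. Put
$$R_t=\sup_{u\le t}w_ue^{\kappa_0\Theta_u/4}.$$
Since $w_u\le e^{|\mu|\Theta_u}$, there is $\theta>1$ with $R_t^{\theta^2}\le\sup_{u\le t}w_ue^{\kappa_0\Theta_u/2}$. By H\"older's inequality, for every event $\mathcal E$ and $0\le\kappa\le1$,
\begin{equation}\label{eq:holder}
\EE_s\big[(R_te^{\kappa N_t})^\theta;\,\mathcal E\big]\le Ce^{C(\alpha+\kappa)t}\,\PP_s(\mathcal E)^c .
\end{equation}
Suppose a random time satisfies $\PP_s(\sigma>t)\le e^{K-c_0t}$ for all $t$, with $K\ge0$. Use (\ref{eq:holder}) on the event $\{\sigma\le n_0\}$, where $n_0=\lceil2K/c_0\rceil$, and on each event $\{n<\sigma\le n+1\}$ with $n\ge n_0$. For small $\alpha$ and $\kappa$ this gives
\begin{equation}\label{eq:stopped}
\EE_s(R_\sigma e^{\kappa N_\sigma})^\theta\le Ce^{C(\alpha+\kappa)K}.
\end{equation}
Here $C$ and the required smallness depend on $c_0$ but not on $K$.

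\begin{lem}\label{lem:cycle}
Assume \textup{(\ref{eq:fast})}, and let $\varepsilon\to0$ as $\alpha\to0$.

\textup{(a)} If $S$ is closed and $\sigma=\sigma_S$, then $\log\EE_x[w_\sigma e^{\pm\varepsilon N_\sigma}]=o(1+|x|_S)$.

\textup{(b)} If $G$ is $\varepsilon$-Lipschitz and $f(x)\le e^{G(x)}$ for all $x$, then $\pi(x)\le(1+C\alpha)\pi_0(x)e^{G(x)}$.
\end{lem}

\begin{proof}
(a) It suffices to consider sequences along which $\alpha\to0$ and $|x|_S$ either is bounded or tends to infinity. In the first case the integrand tends to one in probability, and it is uniformly integrable by (\ref{eq:sigma}) and (\ref{eq:stopped}). In the second case the same estimates give the upper bound. For the lower bound take $t=K(1+|x|_S)$ with $K$ large. With probability at least $\frac12e^{-\alpha t}$ there is no breakdown before $t$, and $\sigma\le t$, and $N_t\le Kt$.

(b) The time $\xi$ has an exponential tail. So $f(x,D)=\EE_{x,D}[w_\xi f(X_\xi)]\le Ce^{G(x)}$ by (\ref{eq:stopped}). Now use $\varpi(D)=O(\alpha)$ for $D\ne\emptyset$.
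\end{proof}

By part (b), it is enough to prove Theorems \ref{thm:first} and \ref{thm:cones} for $\pi(x,\emptyset)$, that is, to estimate $f(x)$.

\subsection{Proof of Theorem \ref{thm:threshold} and Corollary \ref{cor:patterns}}

Let $\tau$ be the hitting time of $\mathbf 0$, and let $t=K(1+|x|)$ with $K$ large. The event that there is no breakdown before $t$ and that $\tau\le t$ gives, for any repair intensities,
\begin{equation}\label{eq:lower}
f(x)=f(0)\,\EE_xw_\tau\ge ce^{-C\alpha|x|}.
\end{equation}

\emph{Part (a) of the theorem.} By (\ref{eq:gap}), $\pi(x,\emptyset)\PP^*_x(\tau>t)\le Ce^{-ct}$. Hence $f(x)\PP_x^*(\tau>t)\le1$ if $K$ is large. Lemma \ref{lem:reversal}, and Lemma \ref{lem:moment} with $\kappa=-\eta<0$, give
$$f(x)\le1+f(0)\,\EE_x\sup_{u\le t}w_u\le1+C_\eta e^{(\eta+C_\eta\alpha)K(1+|x|)} .$$
The balance equations give $\beta_j\pi(x,D)\le C\pi(x,D\setminus\{j\})$ for $j\in D$, so $\pi(x,\emptyset)\le\pi(x)\le C\pi(x,\emptyset)$. Since $\eta$ is arbitrary, the claim follows from these bounds and (\ref{eq:lower}) for large $|x|$, and from (\ref{eq:tv}) for bounded $|x|$.

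\emph{Part (b) of the theorem.} Choose $K$ so that $\PP(N_t\ge Kt)\le\frac12e^{-\mu_jt}$ for $t\ge1$. By (\ref{eq:lower}) we may assume $t=k/K\ge1$. Start from $(ke_j,\emptyset)$ and consider the following event:
\begin{itemize}
\item server $j$ breaks down at a time $u\le1$ and is repaired during $[u+t,u+t+1]$, and no other server breaks down before this repair;
\item no clock rings before $u$, or between $u+t$ and the repair;
\item during $[u,u+t]$ there are fewer than $k$ rings, and no customer enters $j$.
\end{itemize}
With fewer than $k$ rings, node $j$ behaves as a saturated node. By Lemma \ref{lem:entry}, the event has probability at least $c\alpha_je^{-(\beta_j+\alpha)t}e^{-(\mu_j-\delta_j^*)t}$. At the time of the repair we have $w\ge e^{\mu_jt}$ and $|X|\le2k$. Lemma \ref{lem:reversal} and (\ref{eq:lower}) yield
$$f(ke_j)\ge c\,\alpha_j\exp\big((\delta_j^*-\beta_j)k/K-C\alpha k\big),$$
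which proves (b).

\emph{The corollary.} Given the state $(x,\emptyset)$, the variable $\Theta$ has the law of $\Theta_\tau$ under $\PP_x^*$. Under (\ref{eq:fast}), the estimates (\ref{eq:sigma}), (\ref{eq:stopped}) and (\ref{eq:lower}) give
$$\EE_x^*e^{\kappa_0\Theta_\tau/4}\le f(0)\,\EE_xR_\tau/f(x)\le Ce^{C\alpha|x|},$$
and (a) follows from Jensen's inequality. For (b), note that $\PP^*_{ke_j}(\Theta_\tau\le\eta k)\le f(0)e^{|\mu|\eta k}/f(ke_j)$, and take $\eta$ small. \qed

\subsection{Proof of Theorem \ref{thm:first}}

\subsubsection{Averaging along the fluid path}

Let $w_t^j$ be the weight when $D$ is frozen at $\{j\}$, and put
$$b_j(x)=\int_0^\infty\beta_je^{-\beta_jt}\,\EE_xw_t^j\,dt-1 .$$
Thus $1+b_j(x)$ is the mean weight of one isolated breakdown of $j$ that begins at $x$. We allow $x$ to range over the compact space $(\mathbb N\cup\{\infty\})^d$, an infinite coordinate being a saturated node. Two initial states that agree after truncation at level $n$ produce the same moves and the same weight until the $n$th ring. So $X$ is a Feller process on this space, and $\EE_xw_t^j$ is continuous in $x$. Lemma \ref{lem:entry} gives $\EE_xw_t^j\le C_\eta e^{(\delta_j^*+\eta)t}$. Hence $b_j$ is bounded and continuous.

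For closed $S$ we claim that $\int\EE_xw_t^j\,d\pi_S(x)=e^{\delta_j^St}$. If $j\in S$, this follows from the output theorem. If $j\notin S$, apply the computation (\ref{eq:adjoint}) to the stable network on $J\setminus S$. It shows that $\pi_S(x)\EE_xw_t^j$ is a probability distribution in $x$, namely the law at time $t$ of the reversal of that network, started from $\pi_S$ with server $j$ stopped. This proves the claim, and so
\begin{equation}\label{eq:meanb}
\int b_j\,d\pi_S=\frac{\delta_j^S}{\beta_j-\delta_j^S}.
\end{equation}

\begin{lem}\label{lem:average}
For $j\in U$,
$$\lim_{T\to\infty}\ \frac1T\ \sup_{x\in\mathbb N^d}\ \Big|\EE_x\Big[\int_0^Tb_j(X_t)\,dt+W_j(X_T)-W_j(x)\Big]\Big|=0 .$$
\end{lem}

\begin{proof}
By (\ref{eq:lln}) we may replace $W_j(X_T)$ by $W_j(\bar X(T))$. By (\ref{eq:meanb}),
$$W_j(x)-W_j(\bar X(T))=\int_0^T\!\!\int b_j\,d\pi_{S(t)}\,dt .$$
The function $S(t)$ has at most $d+1$ intervals of constancy. It is therefore enough to prove the following. Let $T_n\to\infty$, let the initial states be arbitrary, and suppose $S(t)=S$ on a subinterval of $[0,T_n]$ of length at least $\eta T_n$. Then the average of the laws of $X_t$ over this subinterval converges to $\pi_S$.

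Let $\pi'$ be a limit point of these averages. It is invariant because the process is Feller. By the estimate for $L$ in (\ref{eq:lln}),
\begin{equation}\label{eq:idle}
\pi'(x_i=0)=1-\phi_i^S/\mu_i,\qquad i\in J.
\end{equation}
For $i\in S$ this is zero. A finite queue is empty at time 1 with positive probability, so $x_i=\infty$ almost surely. Now let $i\notin S$. The event $\{x_i<\infty\}$ is invariant, so conditioning $\pi'$ on it gives an invariant law with $S$ saturated. This law stochastically dominates $\pi_S$, which is the limit from the least such initial state. Hence $\pi'(x_i=0)\le\pi'(x_i<\infty)(1-\phi_i^S/\mu_i)$, and (\ref{eq:idle}) forces $\pi'(x_i<\infty)=1$. The stable network on $J\setminus S$ has only one invariant law, so $\pi'=\pi_S$.
\end{proof}

\subsubsection{Upper and lower bounds}

Fix $\eta\in(0,1)$. Choose $T$ so large that the supremum in Lemma \ref{lem:average} is at most $\eta T/4$ for every $j$, and that $\EE_x\Lambda(X_T)\le\Lambda(x)-T/2$ whenever $\Lambda(x)>T$. Put
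$$G^\pm=\sum_{j\in U}\alpha_jW_j\pm\eta\alpha\Lambda,\qquad \sigma=\inf\{t\ge T:\ D_t=\emptyset\}.$$
The functions $G=G^\pm$ are $C\alpha$-Lipschitz. We claim that, uniformly in $x$,
\begin{equation}\label{eq:block}
\EE_x\big[w_\sigma e^{G(X_\sigma)-G(x)}\big]=1+\EE_x\Big[G(X_T)-G(x)+\sum_{j\in U}\alpha_j\int_0^Tb_j(X_t)\,dt\Big]+o(\alpha).
\end{equation}
The paths with no breakdown before $T$ contribute $1-\alpha T+\EE_x[G(X_T)-G(x)]+O(\alpha^2)$. Otherwise the first breakdown occurs at some node $j$ and time $t\le T$, with density $\alpha_je^{-\alpha t}$. Given $j$ and $t$, both the integrand and the weight of this breakdown taken in isolation are bounded in $L^\theta$, by (\ref{eq:stopped}). Their difference tends to zero in probability, uniformly in $x$ and $t$, since a second breakdown before $\sigma$ has probability $O(\alpha)$. So the conditional mean is $1+\EE_xb_j(X_t)+o(1)$, and (\ref{eq:block}) follows.

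By the choice of $T$, for $\Lambda(x)>T$ and small $\alpha$, the expression (\ref{eq:block}) is at most $1$ for $G^+$ and at least $1$ for $G^-$. Repeat these blocks, and let $\tau$ be the first end of a block at which $\Lambda(X)\le T$. Every stay in $\mathbf 0$ longer than $T$ contains the end of a block. So $\tau$ is finite under $\PP^*$, and under $\PP_x$ it has an exponential tail with a rate independent of $\alpha$ and $x$. Estimate (\ref{eq:stopped}) justifies optional stopping, which gives
$$e^{G^-(x)}\le\EE_x\big[w_\tau e^{G^-(X_\tau)}\big],\qquad \EE_x\big[w_\tau e^{G^+(X_\tau)}\big]\le e^{G^+(x)} .$$
Also $f(x)=\EE_x[w_\tau f(X_\tau)]$. On the finite set $\{\Lambda\le T\}$, the functions $f$ and $e^{G^\pm}$ are $1+o(1)$. Therefore, for all $x$,
$$\Big|\log f(x)-\sum_{j\in U}\alpha_jW_j(x)\Big|\le\eta\alpha\Lambda(x)+o(1).$$
Since $\eta$ is arbitrary, the theorem follows. \qed

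\subsection{Proof of Theorem \ref{thm:cones}}

We cut the reversed path into regeneration cycles. The ratios $\gamma_i$ are chosen so that a cycle far from the next boundary has mean weight exactly one. We then show that only a bounded number of cycles come near such a boundary, however long the path is.

\subsubsection{The ratios}

Let $S$ be closed and $z_i=1/\rho_i$ on $S$. Comparison with (\ref{eq:flows}) gives $\hat z_i=\phi_i^S/\nu_i$ and $u_i=-\delta_i^S$. For $i\in S\cap U$ we thus have $u_i>-\beta_i$. So $H_S$ is smooth in $z$ and the $\alpha_j$ near this point, and $\psi_i(u)=u$ there when $\alpha=0$. For $\alpha=0$ the traffic equations give
$$H_S(z)=\sum_{i\in S}\Big(z_i-\sum_{l=0}^dp_{il}\hat z_l\Big)\Big(\nu_i-\frac{\mu_i}{z_i}\Big).$$
At $z_i=1/\rho_i$ this vanishes, and $\partial H_S/\partial z_j=\rho_j\delta_j^S$. For $S=S_r$ and $j=j_r$ the derivative is positive by Lemma \ref{lem:fluid}(a). The implicit function theorem now solves (\ref{eq:ratios}), and $\zeta_i=\gamma_i/\rho_i=1+O(\alpha)$. Put
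$$F(x)=f(x)\zeta^{-x},\qquad \bar w_t=w_t\,\zeta^{X_t-X_0}.$$
We have to show that $\log F(x)=o(1+\dist(x,\Gamma))$.

\subsubsection{The free process}

Let $S=S_r$. In the free process the coordinates in $S$ range over $\mathbb Z$, and these nodes always count as nonempty. We write $\EE^S$ for the corresponding expectation. Estimates (\ref{eq:sigma}), (\ref{eq:holder}) and (\ref{eq:stopped}) remain valid, as one sees by letting $x_i\to\infty$ for $i\in S$. The Markovian part of the free process is $Z'=((X_i)_{i\notin S},D)$, and we also write $\mathbf 0$ for its empty state with all servers up.

\begin{lem}\label{lem:free}
For small $\alpha$ we have $\EE^S_{\mathbf 0}\,\bar w_{\sigma_S}=1$.
\end{lem}

\begin{proof}
Let $Q^S$ be the free version of the generator $Q$, and put
$$h(x,D)=\hat z^{\,x}\prod_{i\in D\cap S}\frac{\beta_i}{\beta_i+\psi_i(u_i)} .$$
Arrivals contribute $\sum_i\lambda_i(\hat z_i-1)$ to $Q^Sh/h$. A node outside $S$ contributes nothing, by the definition of $\hat z$. A node $i\in S$ contributes $\psi_i=\psi_i(u_i)$. For $i\in U$ this holds whether the server is up or down, because $(\psi_i-u_i+\alpha_i)(\psi_i+\beta_i)=\alpha_i\beta_i$. Thus $Q^Sh=H_S(z)h=0$.

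By the free version of (\ref{eq:adjoint}), the measure $g(x,D)=\varpi(D)\gamma^xh(x,D)$ is therefore invariant for the generator of the semigroup weighted by $\bar w$. It does not depend on the coordinates in $S$. In each other coordinate it is geometric with ratio $\gamma_i\hat z_i\to\phi_i^S/\mu_i<1$. So $g$ is a finite measure on the states of $Z'$, and since the rates are bounded,
$$\sum_sg(s)\,\EE_s^S[\bar w_n;\,Z'_n=s']=g(s').$$
Take $s'=\mathbf 0$ and decompose according to the last integer time before $n$ at which $Z'=\mathbf 0$. This gives
$$g(\mathbf 0)=g(\mathbf 0)\,\EE^S_{\mathbf 0}[\bar w_{\sigma_S};\,\sigma_S\le n]+\sum_{s\ne\mathbf 0}g(s)\,\EE_s^S[\bar w_n;\,\sigma_S=n].$$
For small $\alpha$ the last sum tends to zero as $n\to\infty$, by (\ref{eq:holder}) and by (\ref{eq:sigma}) with a small fixed $\kappa$.
\end{proof}

\subsubsection{The twisted process}

Let $E$ be the set of $x\in\mathbb N^d$ supported in $S_m$. For $x\in E$, let $r(x)$ be the least $r$ such that $x$ is supported in $S_r$. A \emph{cycle} from $x\ne0$ runs until $\sigma=\sigma_{S_{r(x)}}$, and we put $M(x)=\EE_x\bar w_\sigma$.

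Lemma \ref{lem:cycle}(a) gives $M(x)=1+o(1)$. The cycle coincides with a free cycle unless it contains at least $\min_{i\in S_{r(x)}}x_i$ rings. So Lemma \ref{lem:free} and (\ref{eq:stopped}) show that $|M(x)-1|$ is also exponentially small in this minimum. Taking the geometric mean of the two bounds, we get
\begin{equation}\label{eq:M}
|\log M(x)|\le\varepsilon\exp\Big(-c\min_{i\in S_{r(x)}}x_i\Big),\qquad \varepsilon=o(1).
\end{equation}

Run successive cycles, ending at integer times $\sigma_1<\sigma_2<\dots$, and put $\sigma_0=0$ and $Y_n=X(\sigma_n)$. Stop at the first index $\tau$ with $Y_\tau=0$. The sequence $r(Y_n)$ does not increase. Let $\hat\PP$ be the law under which each cycle, given its starting point $y$, has density $\bar w_\sigma/M(y)$ with respect to $\PP_y$.

These densities tend to one in probability and are bounded in $L^\theta$, uniformly in $y$. Their moments of any fixed order in $(1,\theta)$ are therefore $1+o(1)$. By H\"older's inequality, every event $\mathcal E$ determined by the first $n$ cycles satisfies
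\begin{equation}\label{eq:transfer}
\hat\PP_x(\mathcal E)\le e^{\varepsilon'n}\,\PP_x(\mathcal E)^c,\qquad\varepsilon'=o(1).
\end{equation}
As $\tau\le\sigma_\emptyset$, it follows that $\tau<\infty$ under $\hat\PP$. Lemma \ref{lem:reversal} gives
\begin{equation}\label{eq:product}
F(x)=F(0)\,\EE_x\bar w_{\sigma_\tau}=F(0)\,\hat\EE_x\prod_{n<\tau}M(Y_n).
\end{equation}

For $n<\tau$ and $r=r(Y_n)$, let $a_n$ be the coordinate $j_r$ of $Y_n$. Let $a_n'$ be the least of its coordinates in $S_{r-1}$, with $a_n'=\infty$ if $r=1$. By (\ref{eq:M}),
$$\sum_{n<\tau}|\log M(Y_n)|\le\varepsilon(\Sigma+\Sigma'),\qquad \Sigma=\sum_{n<\tau}e^{-ca_n},\quad \Sigma'=\sum_{n<\tau}e^{-ca_n'} .$$

\begin{lem}\label{lem:visits}
There is $\kappa>0$ such that $\hat\EE_xe^{\kappa(\Sigma+\Sigma')}\le C$ for small $\alpha$ and all $x\in\Gamma\cap\mathbb N^d$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality we may treat the two sums separately.

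Start from any $y\in E$ with $r(y)=r\geq 1$ and $y_{j_r}=k$. The index drops below $r$ no later than at time $\sigma_{S_{r-1}}$. So (\ref{eq:sigma}) and (\ref{eq:transfer}) give $\hat\PP_y(r(Y_n)=r)\le e^{C(1+k)-cn}$, and the mean number of cycles with index $r$ is at most $C(1+k)$. By the Markov property, from any initial state in $E$, the mean number of $n$ with $r(Y_n)=r$ and $a_n=k$ is at most $C(1+k)$. Summing over $r$ and $k$ gives $\sup_{y\in E}\hat\EE_y\Sigma\le C$. Expanding powers and using the Markov property again (Khas'minskii's argument), we get $\hat\EE_y\Sigma^l\le l!\,C^l$ for all $l$. This settles $\Sigma$.

For $\Sigma'$ we show that, for some $c_1>0$, all $x\in\Gamma\cap\mathbb N^d$ and all $n$,
\begin{equation}\label{eq:far}
\PP_x(n<\tau,\ a_n'\le c_1n)\le Ce^{-cn}.
\end{equation}
By (\ref{eq:transfer}) such a bound then holds under $\hat\PP_x$. So the last $n<\tau$ with $a_n'\le c_1n$ has an exponential tail, and $\Sigma'$ exceeds this index by at most a constant.

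If $n>K|x|$ with $K$ large, (\ref{eq:far}) follows from $\tau\le\sigma_\emptyset$ and (\ref{eq:sigma}). Let $n\le K|x|$. For $1\le l<m$ put $T_l=\frac12(t_{j_l}(x)+t_{j_{l+1}}(x))$. By compactness and homogeneity, $t_{j_l}(x)-t_{j_{l+1}}(x)\ge c|x|$ on $\Gamma$. We make two observations.

First, $\bar X$ vanishes outside $S_l$ from time $t_{j_{l+1}}(x)$ on. Apply (\ref{eq:lln}) with a small $\eta$ up to the next integer time, and (\ref{eq:sigma}) after it. This gives
$$\PP_x(\sigma_{S_l}>T_l)\le Ce^{-c|x|}\le Ce^{-cn/K}.$$

Second, $\bar X_{j_l}$ is concave on $[0,t_{j_l}(x)]$, since its inflow decreases with $S(t)$. It is nonnegative, and $\bar X_{j_l}(T_l)=\delta_{j_l}^{S_l}(t_{j_l}(x)-T_l)\ge c|x|$. Hence $\bar X_{j_l}(t)\ge3c_1t$ on $[0,T_l]$ for some $c_1>0$. By (\ref{eq:lln}) and a union bound, outside an event of probability $Ce^{-cn}$ we have $X_{j_l}(t)>c_1t$ for all integers $t\in[n,T_l]$.

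If $l<r(Y_n)$, then $n\le\sigma_n<\sigma_{S_l}$. Outside the exceptional events we therefore have $\sigma_n\in[n,T_l]$ and $X_{j_l}(\sigma_n)>c_1n$ for every such $l$. This proves (\ref{eq:far}).
\end{proof}

Since $F(0)\to1$, formula (\ref{eq:product}) and Lemma \ref{lem:visits} show that $F\to1$ uniformly on $\Gamma\cap\mathbb N^d$.

\subsubsection{States outside the cone}

The chamber is relatively open in $\{x\in\mathbb R_+^d:|x|_{S_m}=0\}$. So the result just proved also holds on a closed conical neighbourhood $\Gamma'$ of $\Gamma$ in this face. For $x\in E\setminus\Gamma'$ we have $\dist(x,\Gamma)\ge c|x|$, and Theorem \ref{thm:first} gives $\log F(x)=o(1+|x|)$. Thus $\log F(x)=o(1+\dist(x,\Gamma))$ on all of $E$.

For a general $x$, write $F(x)=\EE_x[\bar w_\sigma F(X_\sigma)]$ with $\sigma=\sigma_{S_m}$. We have $X_\sigma\in E$, $\dist(X_\sigma,\Gamma)\le\dist(x,\Gamma)+2N_\sigma$ and $|x|_{S_m}\le\dist(x,\Gamma)$. Lemma \ref{lem:cycle}(a) completes the proof. \qed

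\subsection{Proof of Proposition \ref{prop:model2}}

Put $\bar p=1-p$ and $b=\beta/(\lambda+\beta-\lambda z)$. By (\ref{eq:z}), $\lambda z$ tends to $\min\{\mu p,\lambda+\beta\}$ from below, and
\begin{equation}\label{eq:ab}
\alpha b=\beta\,\frac{1-\rho z}{\rho z}.
\end{equation}

\subsubsection{The boundary sum}

Let $\Phi=\sum_y\pi(0,y,Up)z^y$. We claim that this sum and its analogue for $Down$ are finite for small $\alpha$, and that
\begin{equation}\label{eq:Phi}
\Phi\sim\frac{(1-\rho)^2}{1-\rho z},\qquad\alpha\to0 .
\end{equation}

Let $\beta>\delta$. The set $\{2\}$ is closed and its chamber is the axis of node 2. The function $H_{\{2\}}$ does not involve $\alpha$, so the corresponding ratio is $\rho$. Theorem \ref{thm:cones} shows that $\pi(0,y,Up)$ and $\pi(0,y)$ both equal $(1+o(1))(1-\rho)^2\rho^y$, uniformly in $y$. This proves the claim. The uniformity is needed because $\rho z\to1$.

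Let $\beta<\delta$. Choose $v_1<\beta/\lambda<v_2<1/\rho-1$ with $\bar pv_2<v_1$, and choose $K>1$ with $\beta(1-1/K)>\lambda v_1$. Put
$$V_1=(1+v_1)^{k+y}K^{\one(D=Down)},\qquad V_2=(1+\bar pv_2)^k(1+v_2)^y .$$
For small $\alpha$, direct calculation gives $QV_1\le-cV_1$ when $k>0$, and $QV_2\le-cV_2$ when $y>0$. Everywhere $QV_i\le CV_i$. Moreover $V_1/V_2\to0$ along $k=0$, and $V_2/V_1\to0$ along $y=0$. So $V=V_1+V_2$ satisfies $QV\le-cV+C$, and its stationary mean is bounded. Since $z\to1+\beta/\lambda<1+v_2$, the claim follows from (\ref{eq:tv}) and dominated convergence.

\subsubsection{A formula for the constants}

As in \cite{L}, the function $h(k,y,D)=z^{k+y}b^{\one(D=Down)}$ is harmonic off the boundary $\triangle=\{k=0\}$. On $\triangle$ we have $Qh=\mu p(1-1/z)h$ in status $Up$, and $Qh=0$ in status $Down$. The free process twisted by $h$ has arrival rate $\lambda z$, service rate $\mu$ at node 2, breakdown rate $\alpha b$ and repair rate $\beta/b$. While node 1 is up, it sends customers out at rate $\mu p/z$ and back to node 2 at rate $\mu\bar p$.

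Since $\lambda z+\mu\bar p<\mu$, the Markovian part $(y,D)$ has a stationary law $\varphi$. Write $\varphi(y)=\varphi(y,Up)+\varphi(y,Down)$. The stationary probability $\vartheta$ of $Down$, the probability that node 2 is empty, and the drift $\tilde d$ of $k$ are
$$\vartheta=\frac{\alpha b^2}{\alpha b^2+\beta},\qquad \varphi(0)=p(1-\rho z)+\bar p\,\vartheta,\qquad \tilde d=\lambda z-(1-\vartheta)\frac{\mu p}{z}.$$
The drift is positive for small $\alpha$.

We now argue as in \cite{AFM}. Apply the renewal theorem to the values of $k$ at successive returns of the Markovian part to $(y,D)$. It shows that the Green function of the twisted free process at $(k,y,D)$ tends to $\varphi(y,D)/\tilde d$ as $k\to\infty$. This Green function is bounded in $k$ and in the initial state. Decomposing at the last visit to $\triangle$ and using dominated convergence, we get
$$\pi(k,y,D)h(k,y,D)\to\eta_0\,\frac{\varphi(y,D)}{\tilde d},\qquad \eta_0=\sum_{s\in\triangle,\ s'\notin\triangle}\pi(s)Q(s,s')h(s')\mathcal H(s'),$$
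where $\mathcal H(s')$ is the probability that the twisted process from $s'$ never reaches $\triangle$.

By the same decomposition, replacing $\mathcal H$ by $1-\mathcal H$ in this sum gives the returning flow $\sum_{s\notin\triangle,\,s'\in\triangle}\pi(s)Q(s,s')h(s')$. By the balance equations on $\triangle$, that flow equals $-\sum_{s,s'\in\triangle}\pi(s)Q(s,s')h(s')$. All these sums converge absolutely, because the boundary sums are finite. Hence $\eta_0=\sum_{s\in\triangle}\pi(s)(Qh)(s)$, and
\begin{equation}\label{eq:C}
C(D,y)=\frac{\mu p(1-1/z)\,\Phi}{\tilde d}\cdot\frac{\varphi(y,D)}{z^y\,b^{\one(D=Down)}} .
\end{equation}

\subsubsection{The limits}

The balance of flow between the levels $y$ and $y+1$ reads
\begin{equation}\label{eq:cut}
\mu\varphi(y+1)=\lambda z\,\varphi(y)+\mu\bar p\,\varphi(y,Up).
\end{equation}

Let $\beta>\delta$. Then $z\to1/\rho$ and $b\to\beta/(\beta-\delta)$, and both $\tilde d$ and $\mu p(1-1/z)$ tend to $\delta$. By (\ref{eq:ab}),
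$$\frac{\varphi(0)}{1-\rho z}\to p+\frac{\bar p\beta}{\beta-\delta}=1+\frac{\bar p\,\delta}{\beta-\delta}.$$
By (\ref{eq:cut}), $\varphi(y,D)/\varphi(0)\le1$. Let $g$ be a pointwise limit of these ratios along a subsequence. Summing the balance equations of the states $(0,Up),\dots,(y,Up)$ and passing to the limit gives
$$\mu\big(g(y,Up)-g(y+1,Up)\big)=(\beta-\delta)\sum_{y'\le y}g(y',Down).$$
Since $g\ge0$, this forces $g(\cdot,Down)=0$, and then $g(\cdot,Up)=1$. Substituting in (\ref{eq:C}) and using (\ref{eq:Phi}) proves (a).

Let $\beta<\delta$. Then $\lambda z\to\lambda+\beta$, and (\ref{eq:ab}) gives $\alpha b\to\beta(\delta-\beta)/(\lambda+\beta)$. Hence $\vartheta\to1$, $\varphi(y,Up)\to0$ and $\tilde d\to\lambda+\beta$. By (\ref{eq:cut}) and (\ref{eq:Phi}),
$$\varphi(y,Down)\to\Big(1-\frac{\lambda+\beta}{\mu}\Big)\Big(\frac{\lambda+\beta}{\mu}\Big)^y,\qquad \mu p\Big(1-\frac1z\Big)\Phi\to\frac{\beta\delta^2}{(\lambda+\beta)(\delta-\beta)} .$$
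Substituting in (\ref{eq:C}) proves (b). \qed

\end{document}
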